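# A Short Proof of Optimality for Energy-based Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Zhao, Mathieu and LeCun on energy-based generative adversarial networks (EBGANs). The theorem says that at every Nash equilibrium the generator reproduces the data distribution and the discriminator loss equals the margin. Earlier proofs begin by solving the discriminator's optimization problem. We show that this step can be removed, leaving a single chain of three inequalities. The argument uses no lemma and holds on any measurable space, with or without densities. We also derive the characterization of all equilibria, with a correction in the region where the data density vanishes.

## 1 Introduction

### 1.1 Generative adversarial networks

A generative adversarial network (Goodfellow et al., 2014) is a game between a generator, which turns noise into samples, and a discriminator, which tries to tell those samples from data. The customary analysis has two stages. One first finds the best discriminator against a fixed generator. One then substitutes it into the loss and recognizes a measure of discrepancy between the two distributions.

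### 1.2 Energy-based generative adversarial networks

In the EBGAN of Zhao et al. (2017), the discriminator outputs an energy and is trained with a margin loss. Their Theorem 1 states that every equilibrium recovers the data distribution. Its proof follows the customary plan:

1. Minimize a piecewise linear function (their Lemma 1).
2. Show by truncation that the equilibrium energy does not exceed the margin.
3. Integrate the pointwise minimum to obtain the optimal discriminator loss.
4. Compare the equilibrium generator with one that produces the data distribution.
5. Convert a one-sided comparison of densities into an equality (their Lemma 2).

We keep step 4. In place of the rest, we use only that the equilibrium discriminator does at least as well as each scaled indicator function. We never need to know which indicator is best, or whether any of them is optimal.

This note provides:

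- A proof of the full theorem by one chain of inequalities, valid for arbitrary probability measures.
- A short proof of the existence and characterization of equilibria.
- An error bound for approximate equilibria, read off from the same chain.

## 2 The EBGAN model

Let $P$ be the data distribution on a measurable space $\mathcal X$. A generator $G$ maps a noise variable $z$ into $\mathcal X$, and $P_G$ denotes the law of $G(z)$. As in Zhao et al. (2017), both players have infinite capacity: every measurable $D:\mathcal X\to[0,\infty)$ is an admissible discriminator, and some admissible generator $G_{data}$ has law $P$. When $P$ and $P_G$ have densities with respect to a common measure, we write them $p_{data}$ and $p_G$.

### 2.1 Objective functional

Fix a margin $m>0$ and let $[t]^+=\max(t,0)$. The expected losses of the discriminator and of the generator are, respectively,

$$
V(G,D)=\int D\,dP+\int [m-D]^+\,dP_G,
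\qquad
U(G,D)=\int D\,dP_G .
$$

Both are well defined in $[0,\infty]$. We call $(G^*,D^*)$ a Nash equilibrium when neither player gains by deviating alone:

$$
V(G^*,D^*)\le V(G^*,D)\quad\text{for all }D, \tag{1}
$$

$$
U(G^*,D^*)\le U(G,D^*)\quad\text{for all }G. \tag{2}
$$

### 2.2 Optimality of the solution

**Theorem 1.** *Every Nash equilibrium $(G^*,D^*)$ satisfies $P_{G^*}=P$ and $V(G^*,D^*)=m$. In particular, when densities exist, $p_{G^*}=p_{data}$ almost everywhere.*

*Proof.* Write $Q=P_{G^*}$. For every measurable set $A$,

$$
m\;\le\;\int\big(D^*+[m-D^*]^+\big)\,dQ\;\le\;V(G^*,D^*)\;\le\;mP(A)+m\big(1-Q(A)\big). \tag{3}
$$

The first inequality holds because the integrand is $\max(D^*,m)$. The second is (2) with $G=G_{data}$, which reads $\int D^*dQ\le\int D^*dP$. The third is (1) with $D=m\mathbf 1_A$.

Taking $A=\varnothing$ gives $V(G^*,D^*)=m$. Comparing the two ends of (3) gives $Q(A)\le P(A)$ for every $A$, and applying this to the complement of $A$ gives $Q(A)=P(A)$.

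If densities exist, their difference therefore integrates to zero over the set where it is positive and over the set where it is negative, so both sets are null. ∎

The companion result, Theorem 2 of Zhao et al. (2017), describes the equilibrium discriminators as well. We state it for densities with respect to a $\sigma$-finite measure $\mu$, which in their paper is Lebesgue measure.

**Theorem 2.** *Suppose that the laws $P_G$ are exactly the probability measures with a density with respect to $\mu$. Then equilibria exist, and $(G^*,D^*)$ is one if and only if*

*(a) $p_{G^*}=p_{data}$ almost everywhere, and*

*(b) for some $\gamma\in[0,m]$, we have $D^*=\gamma$ almost everywhere on $\{p_{data}>0\}$ and $D^*\ge\gamma$ almost everywhere on $\{p_{data}=0\}$.*

The proof is in Appendix A. When $p_{data}>0$ almost everywhere, this is the original statement. Otherwise, condition (b) corrects a footnote of the original, as the appendix explains.

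### 2.3 Using other lower bounds on the energy

Zhao et al. remark that non-negativity of the energy can be relaxed to a lower bound. Our proof covers this case. If discriminators take values in $[b,\infty)$ with $b<m$, use $D=b+(m-b)\mathbf 1_A$ in (1). The right end of (3) becomes

$$
m+(m-b)\big(P(A)-Q(A)\big),
$$

and the rest is unchanged. The condition $b<m$ is necessary: if $b\ge m$, the constant $D=b$ forms an equilibrium with every generator.

### 2.4 Approximate equilibria

Return to non-negative energies, and suppose that (1) and (2) hold only after adding $\varepsilon_D\ge0$ and $\varepsilon_G\ge0$ to their respective right-hand sides. Each condition is used once in (3), so the chain becomes

$$
m-\varepsilon_G\;\le\;V(G^*,D^*)\;\le\;m+m\big(P(A)-P_{G^*}(A)\big)+\varepsilon_D .
$$

Applying this to $A$ and to its complement bounds the total variation distance:

$$
\sup_A\,\big|P(A)-P_{G^*}(A)\big|\;\le\;\frac{\varepsilon_D+\varepsilon_G}{m}.
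$$

## 3 Related work

Theorem 1, for densities, is due to Zhao et al. (2017). So is the comparison with $G_{data}$ that gives the second inequality of (3). Their argument is reproduced in the survey of Ghojogh et al. (2021) and adapted to another model by Huang et al. (2018).

The other treatments of EBGAN known to us also go through an optimal discriminator. Arjovsky et al. (2017, Appendix D) show that, under an optimal discriminator, EBGAN minimizes total variation. They work without densities: they truncate the energy at $m$, use the dual description of total variation, and construct a two-valued minimizer from a Hahn decomposition. Farnia and Tse (2018) reach the link with total variation through convex duality. Dai et al. (2017, Appendix A.2) derive the optimal discriminator on a finite space and then argue by contradiction. Wang et al. (2017, Lemma 3.1) give a brief related computation, which imports both the form of the optimal discriminator and Lemma 2 from Zhao et al. Energies with values in $\{0,m\}$, and their relation to total variation, are thus well known. The chain (3) dispenses with the truncation, the choice of a best set, and the proof that the resulting energy is optimal.

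The closest work in method is Qi (2017, Lemma 2 and Appendix A), on the different game of loss-sensitive GANs. Qi bounds the equilibrium loss from below using $[t]^+\ge t$ and the data generator, and from above by testing a particular discriminator. Our proof has the same outline. Qi's test function is built from the two densities, which are assumed Lipschitz. Testing all indicators instead removes the densities from the argument and gives the value of the loss and the equality of the laws together.

Our contribution is this shortened argument for EBGAN. We claim no novelty for its individual ingredients.

## 4 Outlook

The proof of Theorem 1 uses infinite capacity only through one deviation of the generator and the indicator deviations of the discriminator. If $m\mathbf 1_A$ is admissible only for $A$ in some family closed under complements, (3) still shows that $P_{G^*}$ and $P$ agree on that family. This may be a useful starting point for restricted architectures. Like the original theorem, our result concerns equilibria and leaves open whether training reaches one.

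## References

Arjovsky, M., Chintala, S., and Bottou, L. Wasserstein GAN. arXiv:1701.07875, 2017.

Dai, Z., Almahairi, A., Bachman, P., Hovy, E., and Courville, A. Calibrating energy-based generative adversarial networks. In *ICLR*, 2017. arXiv:1702.01691.

Farnia, F. and Tse, D. A convex duality framework for GANs. In *NeurIPS*, 2018. arXiv:1810.11740.

Ghojogh, B., Ghodsi, A., Karray, F., and Crowley, M. Generative adversarial networks and adversarial autoencoders: Tutorial and survey. arXiv:2111.13282, 2021.

Goodfellow, I., Pouget-Abadie, J., Mirza, M., Xu, B., Warde-Farley, D., Ozair, S., Courville, A., and Bengio, Y. Generative adversarial nets. In *NIPS*, 2014.

Huang, H., Li, Z., He, R., Sun, Z., and Tan, T. IntroVAE: Introspective variational autoencoders for photographic image synthesis. arXiv:1807.06358, 2018.

Qi, G.-J. Loss-sensitive generative adversarial networks on Lipschitz densities. arXiv:1701.06264, 2017.

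Wang, R., Cully, A., Chang, H. J., and Demiris, Y. MAGAN: Margin adaptation for generative adversarial networks. arXiv:1704.03817, 2017.

Zhao, J., Mathieu, M., and LeCun, Y. Energy-based generative adversarial networks. In *ICLR*, 2017. arXiv:1609.03126.

## A Appendix: Technical points of section 2.2

Nothing in this appendix is used in the proof of Theorem 1.

**Proof of Theorem 2.** Assume (a) and (b). For all $G$ and $D$,

$$
U(G,D^*)\ge\gamma=U(G^*,D^*),
\qquad
V(G^*,D)=\int\max(D,m)\,dP\ge m=V(G^*,D^*).
$$

So $(G^*,D^*)$ is an equilibrium. In particular $(G_{data},0)$ is one, which proves existence.

Conversely, let $(G^*,D^*)$ be an equilibrium. Theorem 1 gives (a). Put

$$
\gamma=U(G^*,D^*)=\int D^*\,dP,
$$

so that $0\le\gamma\le V(G^*,D^*)=m$. If $\{D^*<\gamma\}$ had positive measure, it would contain a set $S$ with $0<\mu(S)<\infty$. A generator with density $\mathbf 1_S/\mu(S)$ would then have loss less than $\gamma$, contradicting (2). Hence $D^*\ge\gamma$ almost everywhere. Since $\int(D^*-\gamma)\,p_{data}\,d\mu=0$, equality holds almost everywhere on $\{p_{data}>0\}$. This is (b). ∎

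**The region where the data density vanishes.** The footnote to Theorem 2 of Zhao et al. (2017) allows $D^*$ to take arbitrary values in $[0,m]$ on $\{p_{data}=0\}$. That condition is neither sufficient nor necessary. Let $P$ be uniform on $[0,1]\subset\mathbb R$ and let $G^*=G_{data}$.

- The energy $m\mathbf 1_{[0,1]}$ meets the footnote's condition with $\gamma=m$. It does not give an equilibrium, because a generator uniform on $[2,3]$ lowers $U$ from $m$ to $0$.
- The energy $2m\mathbf 1_{\mathbb R\setminus[0,1]}$ fails the footnote's condition. It does give an equilibrium, by Theorem 2 with $\gamma=0$.

Neither example affects the statement of Theorem 1.
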